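# The Cost of Intrusion Tolerance against a Strategic Attacker: A Constant-Factor Formula for Attack Graphs with Monotone Eviction Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We formulate and analyze a game that extends Kreidl's wait–defend–reset model to imperfect or costly detectors, multi-step attacks and a strategic attacker. We assume that (i) attacks follow an acyclic graph along which the price of eviction never decreases, (ii) detectors respond only to whether the attacker is active, and miss activity with probability at least $\delta$, (iii) an attacker inside the system may stay quiet or feint and (iv) several responses may be issued in one stage. The analysis determines the minimax average cost per stage up to a factor that depends only on the graph, the number of detectors and $\delta$. This cost is the smaller of two explicit numbers, one achieved by periodic recovery and the other by periodic recovery plus alarm-driven triggers. The formula shows how much a detector slows an attack, how frequent shallow intrusions conceal deep ones, and when detectors gain only a constant factor over clocks. We also work out two special cases and discuss extensions and related work.

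## 1 Introduction

An intrusion tolerant system must decide when to pay for recovery without knowing whether it has been compromised. It can recover proactively, on a clock, or reactively, on alarms, and practical architectures combine the two [1]. The designer needs to know what long-run cost is achievable and how much the alarms contribute.

Kreidl [2] posed this question as a Markov decision process with a cheap, fallible defend action and an expensive, fallible reset action. He solved the three-state case with perfect detectors and a naive attacker, leaving imperfect detectors, richer attacks and strategic attackers as extensions. Together these produce a partially observed stochastic game. The attacker can proceed slowly, feint, or hide one intrusion behind another, while the defender can learn from an unbounded history. Earlier work gives structural results and numerical methods for related problems [3–6], and square-root laws for a single covert attack [7–9]. To our knowledge, it does not give the order of the optimal cost for recurring attacks on a graph.

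Section 2 presents the game and its two main assumptions: eviction prices do not decrease along the acyclic attack graph, and every detector sometimes misses. Section 3 determines the minimax cost up to a constant factor, uniformly in all costs, attack probabilities, response probabilities and false-positive rates. It also shows that clocks and cumulative-sum triggers attain this order.

As an example, take a chain of $L$ steps, each succeeding with small probability $p$ per attempt, and fix the cost per stage of security failure. Clocks alone cost order $p^{L/(L+1)}$. A fixed noisy detector that monitors every step after entry reduces this to $p^{\min\{1,\,2L/(L+3)\}}$, and no policy achieves a smaller order. Section 4 discusses limitations and related work, and Section 5 concludes.

## 2 Main Model

The attack graph is a finite directed acyclic graph with a source $N$ (normal operation) and $n$ other nodes, called *footholds*, all reachable from $N$. Each edge $e$ has a success probability $p_e\in(0,1]$ and is either *silent* or *noisy*. Edges leaving $N$ are silent. The state $X_k$ is the set of footholds held in stage $k$, with $X_0=\emptyset$.

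In each stage the players move simultaneously.

- **The attacker** is either quiet ($a_k=0$) or active ($a_k=1$), and may be active only if $X_k\neq\emptyset$. It may attempt one edge whose tail lies in $X_k\cup\{N\}$. Attempting a noisy edge requires being active, but being active does not require an attempt.
- **The defender** selects one of $m$ detectors. Detector $j$ costs $o_j\ge0$, with $o_1=0$, and returns a report from a finite alphabet with distribution $q^j_{a_k}$. The defender also issues a finite list of responses from a finite menu, with repetition allowed. The empty list is the wait action. Each use of response $u$ costs $c_u>0$ and *strikes* foothold $s$ with probability $p_u(s)$, whether or not $s$ is held.

All chance outcomes are independent given the moves. The next state is obtained by deleting the struck footholds from $X_k$ and then adding the head of the attempted edge if the attempt succeeded. The stage cost is the defender's spending plus the damage
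$$\sum_{s\in X_k}(c_s+a_kd_s).$$
Here $c_s\ge0$ is the cost of the attacker's presence, and $d_s\ge0$ is the cost of its activity, such as exfiltration.

The defender observes only its own moves and the reports. The attacker observes the entire past, including strikes and the outcomes of its attempts. Both may use randomized, history-dependent strategies.

Define the *eviction price* of $s$ as $\kappa_s=\min_u c_u/p_u(s)$. We make two assumptions.

- **(A1)** Every $\kappa_s$ is finite, and $\kappa_s\le\kappa_{s'}$ for every edge $(s,s')$ between footholds.
- **(A2)** For some $\delta>0$, we have $q^j_1\ge\delta q^j_0$ for every $j$. Equivalently, with probability $\delta$ an active stage is reported as if it were quiet.

With $\mathcal C_K$ denoting the expected total cost of the first $K$ stages, the lower and upper values are
$$\lambda_-=\sup_{\text{attacker}}\ \inf_{\text{defender}}\ \liminf_{K\to\infty}\frac{\mathcal C_K}{K}\ \le\ \lambda_+=\inf_{\text{defender}}\ \sup_{\text{attacker}}\ \limsup_{K\to\infty}\frac{\mathcal C_K}{K}.$$

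Kreidl's states correspond to the chain $N\to A\to F$. His defend action strikes $A$ with probability $p_D$. His reset action strikes $A$ surely and $F$ with probability $p_R$. Hence
$$\kappa_A=\min\{c_D/p_D,\ c_R\}\le\kappa_F=c_R/p_R,$$
and (A1) always holds. Our conventions differ from his in that footholds accumulate, responses may be batched, and a foothold cannot be removed in the stage in which it is acquired.

## 3 Analysis: Imperfect Detectors and Strategic Attackers

We first state the characterization and interpret it in special cases. The last two subsections prove it in general. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the graph, $m$ and $\delta$.

### 3.1 Characterization of the Optimal Cost

Fix a trial cost $\lambda>0$. With a budget of this order, the defender can evict $s$ once every $T_s$ stages and use detector $j$ in a fraction $\pi_j$ of the stages, where
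$$T_s=\max\{1,\kappa_s/\lambda\},\qquad \pi_j=\tfrac1m\min\{1,\lambda/o_j\},\qquad \lambda/0=\infty.$$

Write $\mathrm{Hel}^2(q,q')=\frac12\sum_z(\sqrt{q(z)}-\sqrt{q'(z)})^2$ and $q^j_w=(1-w)q^j_0+wq^j_1$. Define
$$h(w)=\sum_j\pi_j\,\mathrm{Hel}^2(q^j_w,q^j_0),\qquad \theta_s=\max\{w\in[0,1]:h(w)\le1/T_s\}.$$
Thus $\theta_s$ is the rate of activity that is hard to notice within $T_s$ stages. The function $h$ is continuous and convex, with $0\le h(w)\le w$. Therefore $\theta_sT_s\ge1$, and
$$T_r\le T_s\quad\Longrightarrow\quad\theta_r\ge\theta_s\ \text{ and }\ \theta_rT_r\le\theta_sT_s.\tag{1}$$

For $v\in[0,1]$, put $\sigma_s(v)=\max\{\theta_s,v\}$. For an edge $e$ leaving $s$, put $\sigma_e(v)=\sigma_s(v)$ if $e$ is noisy and $\sigma_e(v)=1$ if it is silent. Starting from $x_N(v)=T_N=1$, define the *occupancies*
$$x_{s'}(v)=\min\Big\{1,\ \max_{e=(s,s')}\ x_s(v)\,\frac{T_{s'}}{T_s}\,\min\{1,\ p_e\,\sigma_e(v)\,T_s\}\Big\}.\tag{2}$$
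Finally, define the *noise floor*
$$\nu=\max_s\ x_s(0)\,\theta_s,$$
where the maximum is over footholds. Every foothold satisfies
$$x_s(\nu)\,\sigma_s(\nu)\le\nu.\tag{3}$$
This is immediate if $\theta_s<\nu$. Otherwise, (A1) and (1) give $\theta_r\ge\nu$ for every foothold $r$ preceding $s$, so the left side equals $x_s(0)\theta_s$.

The characterization rests on two tests, one for proactive recovery and one for hybrid proactive–reactive recovery.

- **(P)** For every foothold, $x_s(1)(c_s+d_s)\le\lambda$.
- **(H)** For every foothold, $x_s(\nu)<1$ and $x_s(\nu)\big(c_s+\sigma_s(\nu)d_s\big)\le\lambda$.

Let $\lambda^P$ and $\lambda^H$ be the infima of the trial costs that pass the respective tests, with $\inf\emptyset=\infty$.

**Theorem.** *Consider the model of Section 2 under (A1) and (A2). There is a constant $C$, depending only on the graph, $m$ and $\delta$, such that the following hold for every $\lambda>0$.*

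1. *If (P) holds, a policy using only clocks has average cost at most $C\lambda$ against every attacker.*
2. *If (H) holds, a policy using clocks and cumulative-sum triggers has average cost at most $C\lambda$ against every attacker.*
3. *If neither holds, a single attacker strategy, which never looks at the reports, forces average cost at least $\lambda/C$ on every policy.*

*Consequently,*
$$\tfrac1C\min\{\lambda^P,\lambda^H\}\ \le\ \lambda_-\ \le\ \lambda_+\ \le\ C\min\{\lambda^P,\lambda^H\}.$$

### 3.2 Some First Insights

If reports are uninformative, then every $\theta_s=1$ and (H) implies (P). So $\lambda^P$ is the order of the best cost achievable without detectors. Comparing the two tests reveals three effects.

**Detectors slow the attacker.** Noisy steps and active damage proceed at rate $\sigma_s$ instead of rate one. For a fixed free detector with full support and $q_1\ne q_0$, we have $h(w)\asymp w^2$ and $\theta_s\asymp T_s^{-1/2}$, with constants depending on the detector. For a free binary detector with false-positive probability $\alpha$ and detection probability $\alpha+\Delta\in(\alpha,1-\delta]$, we have $h(w)\asymp(w\Delta)^2/(\alpha+w\Delta)$. Hence, uniformly in $\alpha$ and $\Delta$,
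$$\theta_s\asymp\min\Big\{1,\ \frac{1+\sqrt{\alpha T_s}}{\Delta\,T_s}\Big\}.\tag{4}$$

**Shallow intrusions conceal deep ones.** Foothold $r$ supports a long-run activity rate of order $x_r(0)\theta_r$, even if it is harmless. A deeper intrusion can use that activity without changing the reports. Longer observation therefore stops helping once $\theta_s$ falls below $\nu$.

**One saturated foothold defeats every detector.** If $x_s(\nu)=1$ anywhere in the graph, the defender cannot afford to keep the attacker out of $s$. The attacker can then be active in a constant fraction of all stages, whatever its progress elsewhere, and only (P) remains.

Given the $\theta_s$, each test takes at most two passes over the graph, although the game has up to $2^n$ states. Both tests are monotone in $\lambda$, so bisection applies. For (P), the quantities $T_s$ and $T_{s'}/T_s$ along edges are nonincreasing in $\lambda$. For (H), so are $T_s$ and $\theta_sT_s$. Once the outer minimum in (2) is inactive, the same follows in turn for $x_s(0)/T_s$, $\nu$, $\sigma_s(\nu)T_s$ and $x_s(\nu)/T_s$.

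### 3.3 The Special Case of Three States

Take $N\to A\to F$ with probabilities $p_A$ and $p_F$, a noisy second edge, and $c_A=d_A=0$. Fix a free, informative detector with full support. The formulas in this subsection describe the range $\lambda\le\kappa_A$, so each holds after both sides are truncated at $\kappa_A$.

Test (P) gives, with $c=c_F+d_F$,
$$\lambda^P\asymp\min\big\{c,\ (c\kappa_Fp_A)^{1/2},\ (c\kappa_Fp_F)^{1/2},\ (c\kappa_A\kappa_Fp_Ap_F)^{1/3}\big\}.$$
In test (H), when neither foothold is saturated,
$$x_A=p_AT_A,\qquad x_F\asymp p_AT_F\min\{1,p_F\sqrt{T_A}\},\qquad \sigma_F\asymp\max\{T_F^{-1/2},\ p_A\sqrt{T_A}\}.$$
Thus $\lambda^H$ has the order of the largest entry below.

| Requirement | Smallest $\lambda$, up to a constant |
|---|---|
| $A$ is not saturated | $p_A\kappa_A$ |
| $F$ is not saturated | $\min\{p_A\kappa_F,\ (p_Ap_F\kappa_F)^{2/3}\kappa_A^{1/3}\}$ |
| Damage from presence | $\min\{(c_F\kappa_Fp_A)^{1/2},\ (c_F\kappa_Fp_Ap_F)^{2/5}\kappa_A^{1/5}\}$ |
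| Damage from slow activity | $\min\{(d_Fp_A)^{2/3}\kappa_F^{1/3},\ (d_Fp_Ap_F)^{1/2}(\kappa_A\kappa_F)^{1/4}\}$ |
| Damage under the noise floor | $\min\{(d_Fp_A^2\kappa_F)^{2/5}\kappa_A^{1/5},\ (d_Fp_A^2p_F\kappa_A\kappa_F)^{1/3}\}$ |

The first row gives the defend action a role that it lacks under perfect detection. By lowering $\kappa_A$, it keeps the detector usable.

The last row can determine the answer. Take $\kappa_A=1$, $\kappa_F=d_F=p^{-4}$, $c_F=0$, $p_A=p^3$ and $p_F=p^8$, with $p\to0$. Clocks cost order $p$, and the optimum is of order $p^2$. Omitting the noise floor would wrongly predict $p^{5/2}$.

### 3.4 The Special Case of a Uniform Chain

Take a chain of $L$ edges, each with probability $p$ and all but the first noisy. Fix a common eviction price and a detector as in Subsection 3.3. Only the last foothold causes damage, at a fixed rate.

Here all $T_s$ equal some $T$, and $\nu\le\theta_s$. Saturation is avoided exactly when $pT<1$. In that range the last occupancy is $(pT)^L$ in test (P), and of order $p^LT^{(L+1)/2}$ in test (H). As $p\to0$ with $L$ fixed, the costs have the following orders.

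| Damage requires | Clocks only | Optimal policy |
|---|---|---|
| Presence | $p^{L/(L+1)}$ | $p^{\min\{1,\ 2L/(L+3)\}}$ |
| Activity | $p^{L/(L+1)}$ | $p^{\min\{1,\ 2L/(L+2)\}}$ |

Three steps thus suffice for a noisy detector to reach order $p$, the cost of one eviction per intrusion. No fixed number of steps achieves this with clocks.

For $L=2$, damage from presence and a binary detector with fixed $\Delta$, equation (4) gives cost of order $\max\{p,\ \alpha^{1/5}p^{4/5}\}$. The cost improves only as the fifth root of the false-positive probability.

### 3.5 The General Case: A Policy for the Defender

We prove parts 1 and 2. Write $x_s$, $\sigma_s$ and $\sigma_e$ for the values at $v=1$ in part 1, and at $v=\nu$ in part 2.

**The policy.** To *purge* $s$, apply a response $u$ attaining $\kappa_s$ exactly $\lceil1/p_u(s)\rceil$ times. This costs at most $2\kappa_s$ and strikes $s$ with probability at least $1/2$.

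Each foothold $s$ has a clock that fires every $\lceil T_s\rceil$ stages. If $\sigma_s<1$, which happens only in part 2, it also has a trigger. Whenever the clock or trigger of $s$ fires, the defender purges every $r$ with $\kappa_r\le\kappa_s$.

Part 1 uses the free detector and ignores it. In part 2, the defender independently selects detector $j$ with probability $\pi_j$ in each stage. With the remaining probability it uses the free detector and discards the report. This costs at most $\lambda$ per stage in expectation. Regard the detector index and its report, or a blank, as one symbol $z_k$ with distribution $q_{a_k}$. Then $\mathrm{Hel}^2(q_w,q_0)=h(w)$.

**Lemma 1.** *Suppose $\theta_s<1$ and put $b=\theta_sT_s$. There is a function $g$ of the symbol such that, with $\mathbb E_a$ denoting expectation under $q_a$,*
$$|g|\le2,\qquad \mathbb E_0g=0,\qquad \mathbb E_0g^2\le\frac4{T_s},\qquad \frac2b\le\mathbb E_1g\le\frac4b,\qquad \mathbb E_1g^2\le\frac{16}b.$$

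*Proof.* Write $\theta=\theta_s$, so that $h(\theta)=1/T_s$. With $0/0=0$, let
$$f=\frac{q_\theta-q_0}{q_\theta+q_0},\qquad \chi=\sum_z\frac{(q_\theta(z)-q_0(z))^2}{q_\theta(z)+q_0(z)}.$$
Since $y+y'\le(\sqrt y+\sqrt{y'})^2\le2(y+y')$, we have $2/T_s\le\chi\le4/T_s$. Also,
$$\mathbb E_\theta f-\mathbb E_0f=\chi=\mathbb E_\theta f^2+\mathbb E_0f^2.$$
Take $g=f-\mathbb E_0f$. Then $\mathbb E_1g=\chi/\theta$ and $\mathbb E_0g^2\le\chi$. Finally, $q_\theta\ge\theta q_1$ gives $\mathbb E_1g^2\le2\chi/\theta+2\chi\le4\chi/\theta$. ∎

The trigger of $s$ is Page's cumulative sum [10], applied to this score with threshold $\Lambda=\sigma_s/\theta_s\ge1$. It starts at $V_0=0$, fires in stage $k$ if $V_k\ge\Lambda$, and evolves by
$$V_{k+1}=\big(V_k\mathbf 1\{V_k<\Lambda\}+g(z_k)\big)^+.$$
In particular, $V_k\le\Lambda+2\le3\Lambda$.

**Activity between purges.** Fix any attacker. Condition on the history before a stage $k_0$, and let $k_1\ge k_0$ be the next stage in which $s$ is purged. The interval $[k_0,k_1]$ has at most $2T_s$ stages.

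If $s$ has a trigger, it does not fire in $[k_0,k_1)$. Hence
$$\sum_{k_0\le k<k_1}g(z_k)\le V_{k_1}\le3\Lambda.$$
By optional stopping and Lemma 1, the expected number of active stages in $[k_0,k_1]$ is at most $\frac32b\Lambda+1\le\frac52\sigma_sT_s$. If $s$ has no trigger, then $\sigma_s=1$ and the same bound follows from the length of the interval.

**Tenures.** A *tenure* of $s$ ends with the first of its stages in which $s$ is both purged and struck. A new tenure begins immediately after a successful attempt into $s$, unless a tenure is continuing. Every stage in which $s$ is held lies in a tenure.

Conditional on the past, a tenure contains at most two purges of $s$ in expectation. Its expected length is therefore at most $4T_s$, and its expected number of active stages is at most $5\sigma_sT_s$.

Consider the tenures of $s'$ started through an edge $e=(s,s')$ during one tenure of $s$. Counting attempts, their expected number is at most $5p_e\sigma_eT_s$. It is also at most $3$, because two such starts are separated by a purge of $s'$, which by (A1) is also a purge of $s$.

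Let $\varphi_s$ be the upper limit of the expected number of tenures of $s$ started per stage, and put $\varphi_N=1$. We have shown that
$$\varphi_{s'}\le5\sum_{e=(s,s')}\varphi_s\min\{1,p_e\sigma_eT_s\}.$$
Under (H), the outer minimum in (2) is inactive. In part 1, only clocks fire, so we also have $\varphi_s\le n/T_s$. In either case, induction along the graph gives
$$\varphi_s\lesssim x_s/T_s.\tag{5}$$
The average damage is thus at most a constant times $\sum_sx_s(c_s+\sigma_sd_s)\le n\lambda$. The clocks cost at most $\sum_s2n\kappa_s/T_s\le2n^2\lambda$ per stage. This proves part 1.

**The cost of the triggers.** Let $\rho$ be the upper limit of the expected fraction of active stages. By (5) and (3),
$$\rho\lesssim\sum_sx_s\sigma_s\le n\nu.$$
For the trigger of $s$, Lemma 1 gives
$$\mathbb E[V_{k+1}^2-V_k^2]\le-\Lambda^2\,\mathbb P(V_k\ge\Lambda)+\frac4{T_s}+\frac{24\Lambda}{b}\,\mathbb P(a_k=1).$$
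Summing over $k$ bounds its firing rate by $4/T_s+24\rho/(\sigma_sT_s)$. Since $\sigma_s\ge\nu$, this rate is $\lesssim1/T_s$. The triggers therefore cost $\lesssim\lambda$ per stage, which proves part 2. ∎

### 3.6 The General Case: A Strategy for the Attacker

We prove part 3. The difficulty is that the defender can spend its budget exactly when the reports look suspicious. We therefore use a notion of success that remains valid on any sufficiently likely, low-spending event that the defender might select.

**Routines.** A *routine* is a plan for a fixed number $\ell$ of attacker stages. It starts afresh and uses only private randomness, the outcomes of its own attempts, and the strikes. It counts a foothold as held from its own acquisition of it until the next strike on it. It skips any move that this record does not show to be legal. Each routine has a success event $Y$.

An *environment* is any randomized rule that chooses detectors and strikes on the basis of the routine's earlier reports. It may also *pause* the routine between stages, and strikes may occur during a pause. An event is *external* if it is determined by the environment's randomness and the reports. Other routines that do not consult the given routine's private outcomes can be treated as part of its environment.

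The *load* of a run is the sum of

- $T_s$ for each strike on a foothold with $T_s>1$;
- $o_j/\lambda$ for each use of a detector with $o_j>\lambda$; and
- $1$ for each pause.

A pause and its strikes are charged to the following stage. In the actual game, which has no pauses, the definition of $\kappa_s$ gives
$$\mathbb E[\text{load}]\le\frac n\lambda\,\mathbb E[\text{spending}].\tag{6}$$

A run is *$\varepsilon$-calm* if its load is at most $\varepsilon\ell$. A routine has *yield $y$ with tolerance $(\gamma,\varepsilon)$* if
$$\mathbb P(Y\cap G)\ge y\,\big(\mathbb P(G)-\gamma\big)\tag{7}$$
for every environment and every external event $G$ on which the run is $\varepsilon$-calm.

**Lemma 2.** *Suppose a routine has yield $y$ with tolerance $(\gamma,\varepsilon)$. Run $J$ copies consecutively, and declare success if any copy succeeds. The result has yield $Jy/(1+Jy)\ge\frac12\min\{1,Jy\}$ with tolerance $(2\gamma,\gamma\varepsilon)$.*

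*Proof.* Let $G$ be an external event on which the whole run is $\gamma\varepsilon$-calm. On $G$, at most $\gamma J$ copies fail to be $\varepsilon$-calm. Let $G_i$ be the event that $G$ occurs, copy $i$ is $\varepsilon$-calm, and no earlier copy succeeds. This event is external for copy $i$, and
$$\sum_i\mathbb P(G_i)\ge J\big(\mathbb P(G)-\mathbb P(Y\cap G)-\gamma\big).$$
With $Y_i$ the success event of copy $i$, the events $Y_i\cap G_i$ are disjoint subsets of $Y\cap G$. Summing (7) gives
$$\mathbb P(Y\cap G)\ge Jy\big(\mathbb P(G)-\mathbb P(Y\cap G)-2\gamma\big),$$
and rearranging proves the lemma. ∎

Below, $C_\gamma$ denotes a constant depending only on $\gamma$, the graph, $m$ and $\delta$, which may change between occurrences. Call $s$ *attainable at level $x$* if, for every $\gamma\in(0,1)$, there is a routine with
$$T_s\le\ell\le C_\gamma T_s,\qquad\text{yield }x/C_\gamma,\qquad\text{tolerance }(\gamma,1/C_\gamma),\tag{8}$$
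whose success implies that it holds $s$ immediately after its last stage. A stage is *free* if the routine's timetable assigns no attempt to it.

**Lemma 3.** *Suppose $s$ is attainable at level $x$. For every $\gamma\in(0,1)$ and each item below, there is a routine satisfying (8) whose success means that it holds $s$ during*

- *(a) at least $T_s$ free stages;*
- *(b) at least $\theta_sT_s/C_\gamma$ free active stages;*
- *(c) at least $\nu T_s/C_\gamma$ free active stages, provided that $\nu>\theta_s$ and some $r$ with $x_r(0)\theta_r=\nu$ is attainable at level $x_r(0)$.*

*Proof.* Start with a routine that attains $s$, with success event $Y$, yield $y$ and first tolerance $\gamma$. Append a *work phase*, which lasts $\lceil T_s\rceil$ stages in (a) and (b), and at most $C_\gamma T_s$ stages in (c). We obtain first tolerance at most $3\gamma$, which suffices because $\gamma$ is arbitrary.

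Choose the new $\varepsilon$ so small that a calm run has a calm first part and has load less than $T_s$. Fix an external event $G$ on which the run is calm. If $T_s>1$, then $s$ is never struck on $G$. If $T_s=1$, there is no pause on $G$, case (c) cannot occur, and the work phase is a single stage. Either way, on $Y\cap G$ the routine holds $s$ throughout the work phase.

*Part (a).* Stay quiet during the work phase. Its reports do not depend on the first part's private outcomes, so $G$ is external for the first part and (7) applies.

*Part (b), when $\theta_sT_s<16m/\gamma^3$.* One active stage suffices. If $Y$ occurs, go active in the first work stage with probability $\gamma$. Otherwise, and in all later stages, stay quiet. Let $\mathbb P'$ describe the experiment with an entirely quiet work phase, so that $\mathbb P'(G)\ge\mathbb P(G)-\gamma$. By (A2) and (7),
$$\mathbb P(Y\cap G\cap\{\text{active}\})\ge\gamma\delta\,\mathbb P'(Y\cap G)\ge\gamma\delta y\,\big(\mathbb P(G)-2\gamma\big).$$

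*Part (b), when $\theta_sT_s\ge16m/\gamma^3$.* Toss an independent coin with bias $w=\gamma^2\theta_s/(4m)$ for each work stage. If $Y$ occurs, go active on heads until $s$ is struck. Otherwise stay quiet. Let $E$ be the event that there are at least $wT_s/2$ heads. By Chebyshev's inequality, $E$ fails with probability at most $4/(wT_s)\le\gamma$.

Let $\mathbb P'$ describe a fictitious experiment in which this activity takes place whether or not $Y$ occurs, again until the first strike on $s$ in the work phase. The two experiments coincide on $Y$. We claim that $\mathbb P'(G)\ge\mathbb P(G)-\gamma$.

On $G$, the work phase uses detector $j$ at most $n_j=\lfloor2m\pi_jT_s\rfloor$ times. This follows from the length of the phase if $o_j\le\lambda$, and from the load bound otherwise. Off $Y$, draw in advance a list of reports for each detector, to be read until $s$ is struck. Its entries are independent, with distribution $q^j_0$ under $\mathbb P$ and $q^j_w$ under $\mathbb P'$.

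Total variation is at most $\sqrt{2\,\mathrm{Hel}^2}$, and $\mathrm{Hel}^2$ is subadditive over products. So the first $n_j$ entries of all the lists can be coupled to agree, except with probability at most
$$\sqrt{4mT_s\,h(w)}\le\sqrt{4mw/\theta_s}=\gamma.$$
If they agree and $G$ occurs under $\mathbb P$, then $G$ also occurs under $\mathbb P'$. This proves the claim.

Under $\mathbb P'$, the work phase belongs to the environment of the first part, so $G\cap E$ is external for it. Therefore
$$\mathbb P(Y\cap G\cap E)=\mathbb P'(Y\cap G\cap E)\ge y\,\big(\mathbb P(G)-3\gamma\big).$$

*Part (c).* Put $\tau=T_r/x_r(0)$. Since $\theta_r\ge\nu>\theta_s$, (1) gives $T_r<T_s$ and
$$\nu\tau=\theta_rT_r\le\theta_sT_s<\nu T_s.$$
Thus $\tau<T_s$.

Let $\eta=\gamma/8$. Apply (b) to $r$, and then apply Lemma 2 with $J=\lceil C_\gamma/x_r(0)\rceil$. This gives a *cover routine* of length between $\tau$ and $C_\gamma\tau$, with yield at least $1-\eta$ and tolerance $(\eta,1/C_\gamma)$. Its success provides at least $\nu\tau/C_\gamma$ free active stages. By (7), the probability that it is calm and yet fails is at most $2\eta$.

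The work phase consists of $M=\lceil T_s/\tau\rceil$ copies of the cover routine, run whether or not $Y$ occurs. Reduce $\varepsilon$ so that on $G$ at most $M/4$ copies are not calm. By Markov's inequality, the probability that more than $M/4$ copies are calm and fail is at most $8\eta=\gamma$.

Let $E$ be the event that at least $M/2$ copies succeed. Then $\mathbb P(G\cap E)\ge\mathbb P(G)-\gamma$, and on $E$ there are at least $\nu T_s/C_\gamma$ free active stages. The event $G\cap E$ is external for the first part, so
$$\mathbb P(Y\cap G\cap E)\ge y\,\big(\mathbb P(G)-2\gamma\big).\qquad∎$$

**Lemma 4.** *For $v\in\{0,\nu\}$, every foothold $s$ is attainable at level $x_s(v)$.*

*Proof.* We use induction along the graph, first for $v=0$ and then for $v=\nu$. Let $e=(s,s')$ attain the maximum in (2) for $s'$.

If $s=N$, one quiet attempt on $e$ is a routine of length one and yield $p_e$. Otherwise, take the routine of Lemma 3(a) if $e$ is silent, of 3(b) if $e$ is noisy and $\theta_s\ge v$, and of 3(c) in the remaining case. The last case arises only for $v=\nu$, when its hypothesis has already been proved.

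Attempt $e$ in every free stage of the work phase in which this is legal. The outcomes of these attempts are independent coins that affect neither the reports nor any other move in the run. Since $1-(1-p)^i\ge\frac12\min\{1,pi\}$, the routine acquires $s'$ with yield at least
$$x_s(v)\min\{1,p_e\sigma_e(v)T_s\}/C_\gamma.$$

Repeat it $\lceil T_{s'}/T_s\rceil$ times. By (A1), the total length lies between $T_{s'}$ and $C_\gamma T_{s'}$. By Lemma 2 and (2), the yield is at least $x_{s'}(v)/C_\gamma$.

It remains to check that $s'$ is held at the end. If $T_{s'}>1$, reduce $\varepsilon$ so that a calm run contains no strike on $s'$. If $T_{s'}=1$, then $T_s=1$, there is only one copy, and its attempt on $e$ occurs in its last stage. ∎

**Proof of part 3.** Suppose that both tests fail. There are two cases.

*Case 1: some $s$ has $x_s(\nu)(c_s+\sigma_s(\nu)d_s)>\lambda$.* Lemmas 3 and 4 with $\gamma=1/4$ give a routine of length $\ell\lesssim T_s$, yield $y\gtrsim x_s(\nu)$ and tolerance $(1/4,\varepsilon)$. Choosing the item of Lemma 3 that matches the larger damage term, each success causes damage $\gtrsim\lambda T_s/x_s(\nu)$. The attacker repeats this routine forever.

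Consider the first $M$ copies. If their expected load exceeds $\varepsilon\ell M/2$, then by (6) the expected spending is $\gtrsim\lambda\ell M$. Otherwise, at least $M/2$ copies are calm in expectation. By (7), at least $yM/4$ then succeed in expectation, and the expected damage is $\gtrsim\lambda\ell M$.

*Case 2: Case 1 does not hold.* Since (H) fails, some $s$ has $x_s(\nu)=1$. Since (P) fails, some $t$ has $x_t(1)(c_t+d_t)>\lambda$. We must have $\nu<1$, or else $t$ would fall under Case 1. By (3), it follows that $\theta_s<1$, and hence $T_s>1$.

The attacker repeats the following cycle. It first runs a routine attaining $s$, with length $\ell\lesssim T_s$, constant yield $y$ and tolerance $(1/4,\varepsilon)$. Then come $B\ell$ further stages, where the constant integer $B\ge1$ is chosen below. If the routine succeeded, the attacker is active in these stages until $s$ is struck, and otherwise it stays quiet. Call these active stages *loud*.

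Consider the first $M$ cycles, which comprise $K=(B+1)\ell M$ stages. By (6), we may assume that their expected load is at most $\varepsilon_1K$, for a constant $\varepsilon_1$ chosen after $B$. If $\varepsilon_1$ is small enough, then in expectation at most $M/4$ of the attaining routines are not calm, and there are at most $yM/4$ strikes on $s$. By (7), at least $yM/2$ of these routines succeed in expectation. The expected number of loud stages is therefore at least
$$(yM/4)\,B\ell\ge\beta K,\qquad\text{where }\beta=y/8.$$
The constant $\beta$ does not depend on $B$.

Now apply Lemmas 4 and 3(a) to $t$ in the model with every edge made silent. The occupancies of that model are $x(1)$. We obtain an *inner routine* of length $\bar\ell\lesssim T_t$, yield $\bar y\gtrsim x_t(1)$ and tolerance $(\beta/4,\bar\varepsilon)$, whose success means holding $t$ for at least $T_t$ of its stages.

The attacker runs successive copies of the inner routine on the loud stages only, pausing between loud phases. Attempts on noisy edges are legal because loud stages are active. The inner routine affects neither the reports nor the outer cycle. Hence the defender and the outer cycle together form an environment for it, and the event that a given copy is calm and finishes by stage $K$ is external.

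There are at most $M\le K/B$ pauses. Choose $B\ge8/(\beta\bar\varepsilon)$, and require also that $\varepsilon_1\le\beta\bar\varepsilon/8$. The expected load of the inner copies is then at most $\beta\bar\varepsilon K/4$. So the expected number of finished calm copies is at least $3\beta K/(4\bar\ell)-1$.

Summing (7) over the first $\lfloor K/\bar\ell\rfloor$ copies shows that the expected number of successes is at least
$$\bar y\,\Big(\frac{\beta K}{2\bar\ell}-1\Big).$$
Each success causes damage at least $T_t(c_t+d_t)$. For large $K$, the expected damage is therefore $\gtrsim x_t(1)(c_t+d_t)K>\lambda K$.

In both cases the strategy does not depend on the defender's policy and never consults the reports. Since costs are nonnegative, the bounds extend from whole numbers of cycles to all large horizons. This proves part 3. The final inequalities of the theorem follow by taking infima in parts 1 and 2, and by letting $\lambda$ increase to $\min\{\lambda^P,\lambda^H\}$ in part 3. ∎

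## 4 Extensions and Related Work

### 4.1 Imperfect or Controllable Detectors

Kreidl [11] studied sensor uncertainty in his three-state model by simulation. Hammar and Stadler [3] proved that a belief threshold is optimal in a recovery problem with a naive attacker, and Hammar [4] also treats a zero-sum version. Our theorem gives up exact optimality in exchange for the explicit dependence of the cost on the parameters.

Our detectors distinguish only activity from silence. The theorem does not cover detectors that identify which foothold is active, or detectors that never miss.

### 4.2 Multiple Types of Attacks and Responses

Representing the state as a set of acquired capabilities follows work on attack-graph defense, such as that of Miehling, Rasouli and Teneketzis [5]. Recent attack-graph games optimize detector placement [12] or the allocation of defenses [13].

Our graphs allow parallel attack types and step-specific responses. They exclude cycles and steps that require several footholds at once. Both halves of the proof use (A1), and we do not know the formula without it. The constant produced by the proof also grows rapidly with the depth of the graph, so the theorem describes scaling for a fixed graph.

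If only one response is allowed per stage, as in [2], part 3 is unchanged. For parts 1 and 2, choose one of the footholds due for purging uniformly at random and apply its response once. Each of those footholds is then struck with probability at least $p_{\min}/n$, where $p_{\min}$ is the least success probability among the chosen price-attaining responses. The proof goes through with this bound in place of $1/2$, and $C$ then depends also on $p_{\min}$.

### 4.3 Strategic Attackers

FlipIt [14] models stealthy takeover without a stream of noisy reports, and Pham and Cid [15] add paid inspections. General one-sided partially observed games with discounted costs can be approximated numerically [6]. Ekström, Lindensjö and Olofsson [16] solve a game in which a possibly absent thief chooses a stealing rate and the defender stops once. Bao, Kreidl and Musacchio [17] study a spy who hides by imitating a spammer, an idea related to our cover routine.

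The relation $\theta_s\asymp T_s^{-1/2}$ is the known square-root law of covert communication [7]. Ramtin, Nain and Towsley [8] develop such scaling laws for a covert adversary facing sequential change detection. Santi, Chen and Gündüz [9] prove a square-root law for covert control of a Markov decision process under a divergence budget. The Hellinger inequalities and the bounded score in Lemma 1 are classical tools of hypothesis testing [18].

The contribution here is the rule by which these single-attack limits combine across steps, recurring intrusions and unreliable responses. That rule includes the noise floor and the saturation condition, and its lower bound holds against all history-dependent policies.

## 5 Conclusion

We determined the minimax cost of intrusion tolerance up to a constant factor, for acyclic attack graphs with monotone eviction prices and activity detectors that sometimes miss. The choice between proactive and hybrid recovery reduces to comparing $\lambda^P$ with $\lambda^H$, and one clock and at most one scalar trigger per foothold attain the better order. Detectors slow the attacker, but only down to the noise floor created by other intrusions, and only while no foothold is saturated. Sharp constants and graphs with non-monotone prices remain open.
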